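# ON THE EXACT ORDER OF THE ERROR OF POLYNOMIAL CLASSIFICATION PROCEDURES WITH KNOWN MEAN VECTORS AND COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## Summary

A sample of $n$ independent, identically distributed observations is to be assigned to one of two categories. Only their mean vectors (distinct) and covariance matrices (nonsingular) are known, and these are held fixed. We consider procedures given by the sign of an arbitrary polynomial of degree at most $d$ in the observations. For every fixed $d$, the minimax error probability is shown to be of exact order $n^{-\lceil d/2\rceil}$. The asymptotic constants are found for linear and quadratic procedures. In particular, for equal covariance matrices, unequal weights asymptotically reduce the worst-case error of the sample-mean procedure to one quarter. An exponentially small error is possible if and only if the degree is at least proportional to $n$.

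## 1. Introduction

Let the category $C_i$ $(i=1,2)$ have a distribution $F_i$ on $R^p$. Of $F_i$ we know only that it lies in the class $\mathcal F_i$ of distributions with mean vector $\mu_i$ and nonsingular covariance matrix $\Sigma_i$. We assume $\delta=\mu_2-\mu_1\ne0$ and put

$$\Delta=2\max_{a\neq0}\frac{a'\delta}{\sqrt{a'\Sigma_1a}+\sqrt{a'\Sigma_2a}},\qquad D_i^2=\delta'\Sigma_i^{-1}\delta .$$

Independent observations $x_1,\dots,x_n$ are all drawn from $F_1$ or all from $F_2$. A *polynomial procedure* assigns the sample to $C_2$ if $Q(x_1,\dots,x_n)>0$ and to $C_1$ otherwise, where $Q$ is a real polynomial in the $np$ coordinates. No symmetry is required of $Q$, and its coefficients may depend on $n$, $\mu_i$ and $\Sigma_i$ in any way.

Let $\Phi^d$ be the class of these procedures with total degree at most $d$. Write $e_i(\phi,F)$ for the probability that $\phi$ misclassifies a sample from $F_i$, where $F=(F_1,F_2)\in\mathcal F_1\times\mathcal F_2$. Our object is

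$$R_d(n)=\inf_{\phi\in\Phi^d}\sup_F\max_{i=1,2}e_i(\phi,F).\tag{1.1}$$

The case $n=1$ was studied by Chernoff [3], Nishi [9] and Isii and Taga [6], and later by Lanckriet et al. [7]. Nishi proved that $R_1(1)=[1+\Delta^2/4]^{-1}$ and that no procedure improves on this by more than a factor of two. For $n$ observations, with $\Sigma_1=\Sigma_2$, equal apriori probabilities and $n\Delta^2>4$, his Corollary 3.1 gives the value

$$[1+n\Delta^2/4]^{-1}\tag{1.2}$$

for linear procedures and names the sample-mean procedure as the only optimal one.

The order $1/n$ cannot be improved for the sample mean (Catoni [2]). Unrestricted procedures, however, have exponentially small error. This follows from the robust estimators of [2] and of Devroye et al. [4]; see Nishiyama [10] for the sharp bound on the Hellinger distance. We ask how much of this gap is closed by raising the degree of the discriminant function. We know of no earlier determination of the order of (1.1) for $d\ge2$.

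In Section 2 we prove that, for all $n,d\ge1$ and with $m=\lceil d/2\rceil$,

$$\left(\frac{c}{m^{20}n}\right)^m\le R_d(n)\le\left(\frac{Cm}{n}\right)^m,\tag{1.3}$$

where $c,C>0$ depend only on the $\mu_i$ and $\Sigma_i$. Thus each further power of $1/n$ costs exactly two degrees. The lower bound is the main result. It comes from one pair of distributions, depending on $n$ and $m$, that works against all of $\Phi^d$ at once.

In Section 3 we show that, as $n\to\infty$,

$$R_1(n)\sim\frac1{n\Delta^2},\qquad R_2(n)\sim\frac1{n\,\delta'(\Sigma_1^{-1}+\Sigma_2^{-1})\delta}.\tag{1.4}$$

The first value is asymptotically one quarter of (1.2), and it is attained by giving the $j$th observation a weight proportional to $j^{-1/2}$. So Corollary 3.1 of [9] does not hold for independent, identically distributed observations. Its proof treats the larger class of uncorrelated observations. This example also shows that a lower bound cannot assume $Q$ to be symmetric, which is the main difficulty in (1.3).

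Finally we show that $-\log R_d(n)$ is of order $d\log(n/d)$ for all $d$ up to a constant multiple of $n$.

## 2. Chebyshev-type inequalities for polynomials

We begin with the upper bound. We use Bennett's inequality ([1], Th. 2.9) in the following form. If $Z_j\le b$ are independent, $b>0$ and $\sum EZ_j^2\le v$, then

$$P\Big\{\sum(Z_j-EZ_j)\ge y\Big\}\le\Big(\frac{ev}{by}\Big)^{y/b},\qquad y>0.\tag{2.1}$$

Projection on a vector attaining $\Delta$ gives an affine function $u=u(x)$ with mean $-1$ under $C_1$ and mean $1$ under $C_2$. Its standard deviations $\tau_1,\tau_2$ satisfy $\tau_1+\tau_2=4/\Delta$. Put $u_j=u(x_j)$ and $V=1+16/\Delta^2$, so that $Eu_j^2\le V$ in both categories.

THEOREM 2.1. *Let $m\ge1$ and $w_j=(2mu_j/n)^2$. The discriminant function*

$$Q=\sum_{|S|\le m-1}\Big(\prod_{l\in S}w_l\Big)\sum_{j\notin S}u_j,\tag{2.2}$$

*where $S$ runs over subsets of $\{1,\dots,n\}$, has degree at most $2m-1$. Both its error probabilities are at most $(55Vm/n)^m$ for every $F$.*

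PROOF. We may assume $55Vm<n$. Since $Q$ is odd in $(u_1,\dots,u_n)$, it suffices to bound $P\{Q\le0\}$ when $Eu_j=1$ and $Eu_j^2\le V$.

Let $s_k$ be the $k$th elementary symmetric function of the $w_l$, and let $s_k^{(j)}$ be the same function with $w_j$ omitted. From $s_k=s_k^{(j)}+w_js_{k-1}^{(j)}$ we get

$$(1+w_j)\sum_{k<m}s_k^{(j)}=\sum_{k<m}s_k+w_js_{m-1}^{(j)}.$$

Hence, with $\psi_j=u_j/(1+w_j)$,

$$Q=\Big(\sum_{k<m}s_k\Big)\sum_j\psi_j+\sum_j\psi_jw_js_{m-1}^{(j)}.$$

Here $\sum_{k<m}s_k\ge1$, $|\psi_j|\le n/(4m)$ and $\sum_jw_js^{(j)}_{m-1}=ms_m$. So $Q\le0$ implies $\sum\psi_j\le n/2$ or $s_m\ge2$.

Since $|u_j-\psi_j|\le mu_j^2/n$, we have $E\psi_j\ge3/4$. By (2.1) with $y=n/4$, the first event has probability at most $(16eVm/n)^m$. The second has probability at most

$$Es_m\le\binom nm\Big(\frac{4m^2V}{n^2}\Big)^m\le\Big(\frac{4eVm}{n}\Big)^m.$$

As $20e<55$, the theorem follows. q.e.d.

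For the lower bounds we may decrease the covariance matrices.

LEMMA 2.1. *Let $G$ have mean $\mu_i$ and covariance matrix $\Gamma\le\Sigma_i$, and let $0<\eta<1$. There is $F_i\in\mathcal F_i$ whose $n$-fold product satisfies $F_i^n\ge(1-\eta)^nG^n$. In particular, admitting such $G$ does not change $\sup_Fe_i(\phi,F)$.*

PROOF. Take $F_i=(1-\eta)G+\eta N(\mu_i,\ \Gamma+(\Sigma_i-\Gamma)/\eta)$. q.e.d.

We may therefore use observations $x=(\mu_1+\mu_2)/2+u\delta/2$, where under $C_i$ the scalar $u$ has mean $(-1)^i$ and variance at most $\sigma_i^2=4/D_i^2$. We call this the *problem on the line*. In it $Q$ becomes a polynomial on $R^n$ of no higher degree. Put $\sigma=\min(1,\sigma_1,\sigma_2)$ and $\mathbf 1=(1,\dots,1)$.

Let $Q$ have degree at most $2m$ on $R^n$, and put $B=(2m+1)^2$. Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. For $\xi\in(0,\infty)^n$ and $T\subset\{1,\dots,n\}$, let $Y_T(\xi)$ be the vector with $j$th coordinate $\xi_jU_j$ for $j\in T$ and $0$ otherwise. Writing $E_U$ for expectation over the $U_j$, define

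$$M_T(\xi)=E_U|Q(\mathbf 1+Y_T(\xi))|+E_U|Q(-\mathbf 1+Y_T(\xi))|.$$

LEMMA 2.2. *Let $\xi\le\xi^*$ coordinatewise.*

(i) *We always have $|Q(\pm\mathbf 1+Y_T(\xi))|\le B^{|T|}M_T(\xi)$.*

(ii) *If $\xi^*\le\lambda\xi$, then $M_T(\xi^*)\le\lambda^{|T|B^2}M_T(\xi)$.*

(iii) *Suppose that $\xi_j^*>\xi_j$ for at most $\nu$ indices $j\in T$. Then for $r\ge0$ and any $j_1,\dots,j_r$, not necessarily distinct,*

$$\xi^*_{j_1}\cdots\xi^*_{j_r}\,E_U|\partial_{j_1}\cdots\partial_{j_r}Q(\pm\mathbf 1+Y_T(\xi))|\le B^{2r+\nu}M_{T\cup\{j_1,\dots,j_r\}}(\xi^*).$$

PROOF. Let $f$ be a polynomial of degree at most $2m$ in one variable. Expansion in Legendre polynomials, which are bounded by one, gives $\max_{[-1,1]}|f|\le B\,E|f(U_1)|$. Markov's inequality gives $\max_{[-1,1]}|f'|\le(2m)^2\max_{[-1,1]}|f|$. Hence

$$\max_{|y|\le b}|f^{(k)}(y)|\le B^{k+1}b^{-k}E|f(bU_1)|,\qquad k\ge0,\ b>0.\tag{2.3}$$

For (i), apply (2.3) with $k=0$ to each coordinate in $T$.

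For (ii), the locally Lipschitz function $\varphi(b)=E|f(bU_1)|$ satisfies $|\varphi'(b)|\le B^2\varphi(b)/b$ almost everywhere. So $\varphi(b^*)\le(b^*/b)^{B^2}\varphi(b)$ for $b^*\ge b$. Apply this to each coordinate in $T$.

For (iii), apply (2.3) with $b=\xi_j^*$ successively to each differentiated coordinate and each enlarged coordinate of $T$, with $k$ the number of differentiations in that coordinate. The differentiated coordinates contribute at most $B^{2r}$ and the others at most $B^\nu$. q.e.d.

The next lemma is a variant of the bound of Hazan and Jaakkola [5] on a partition function by a randomly perturbed maximum.

LEMMA 2.3. *Let $X_j^{(k)}$ $(j\le n,\ k\le r)$ be independent with distribution function $\exp\{-(t/y)^{3/2}\}$, $y>0$. For nonnegative numbers $b_{j_1\cdots j_r}$, not all zero,*

$$E\log\max_{j_1,\dots,j_r}b_{j_1\cdots j_r}X^{(1)}_{j_1}\cdots X^{(r)}_{j_r}\ge\log\sum b_{j_1\cdots j_r}+r\log(tn^{-1/3}).$$

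PROOF. For $r=1$ the maximum is distributed as $(\sum b_j^{3/2})^{2/3}X_1^{(1)}$. Hölder's inequality gives $(\sum b_j^{3/2})^{2/3}\ge n^{-1/3}\sum b_j$. Also $E\log(X_1^{(1)}/t)$ is two thirds of Euler's constant, hence positive. This proves the case $r=1$.

For $r>1$, let $H_j$ be the maximum of $b_{jj_2\cdots j_r}X^{(2)}_{j_2}\cdots X^{(r)}_{j_r}$ over $j_2,\dots,j_r$. Let $q_j$ be the proportion of $\sum b$ that has first index $j$. By the case $r=1$, the left side is at least $\log(tn^{-1/3})+E\log\sum H_j$. By concavity,

$$\log\sum H_j\ge\sum_{q_j>0}q_j\log(H_j/q_j).$$

The induction hypothesis for each $H_j$ completes the proof. q.e.d.

We also need Hermite's two-point formula. For a polynomial $g$ of degree at most $2k$,

$$g(1)-g(-1)=\sum_{r=1}^k\frac{2^r\binom kr}{r!\binom{2k}r}\{g^{(r)}(-1)-(-1)^rg^{(r)}(1)\}.$$

It follows by integrating $\int_{-1}^1(1-z^2)^kg^{(2k+1)}(z)\,dz=0$ by parts. Since $2^r\binom kr\le\binom{2k}r$,

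$$|g(1)-g(-1)|\le\sum_{r=1}^k\frac{|g^{(r)}(1)|+|g^{(r)}(-1)|}{r!}.\tag{2.4}$$

THEOREM 2.2. *There is an absolute constant $c>0$ with the following property. For all $n,m\ge1$ there is a pair $F\in\mathcal F_1\times\mathcal F_2$ such that every $\phi\in\Phi^{2m}$ satisfies*

$$e_1(\phi,F)+e_2(\phi,F)\ge\left(\frac{c\,\sigma^2}{m^{20}n}\right)^m.\tag{2.5}$$

The idea is to give each coordinate a random heavy-tailed scale and select the set of at most $m$ coordinates on which $Q$ is largest. If $Q$ had mostly the correct sign on that set, a few further large scales would increase the maximum considerably. But these further scales hardly change the distribution of the maximum.

PROOF. We work on the line.

*Step 1. The distributions.* Put

$$\rho=\frac1{4m},\qquad\theta=\frac1{(mB)^2},\qquad t=\frac{e^8B^2n^{1/3}}{\rho},\qquad y_0=t\theta^{-2/3},\qquad L=(4n)^{2/3}y_0.$$

Let $X=(X_1,\dots,X_n)$ be independent of the $U_j$, with independent coordinates and $P\{X_j>y\}=(y_0/y)^{3/2}$ for $y\ge y_0$. Then $P\{\max X_j>L\}\le1/4$.

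The variables $W_j=X_jU_jI_{\{X_j\le L\}}$ have mean zero and variance at most $v=y_0^2(4n)^{1/3}$. Here $2n\le v\le C_1m^{18}n$ with $C_1$ absolute. Put $q=\sigma^2/v$. Under $C_i$, independently for each $j$, let

$$u_j=\begin{cases}(-1)^i+W_j&\text{with probability }q,\\ (-1)^i&\text{with probability }1-q.\end{cases}\tag{2.6}$$

These distributions are admissible on the line and do not depend on $Q$. Note that $(1-q)^n\ge1/2$. If $Q(\mathbf 1)\le0$, the error under $C_2$ is at least $1/2$. So we assume $Q(\mathbf 1)>0$.

*Step 2. A maximum that changes little.* Define

$$\Psi(\xi)=\max_{|T|\le m}\rho^{|T|}M_T(\xi).$$

This is at least $Q(\mathbf 1)$ and grows at most polynomially, so its logarithm is integrable under the distributions below.

Take $X^{(1)},\dots,X^{(m)}$ as in Lemma 2.3, independent of $X$, and put $X_j^*=\max(X_j,X_j^{(1)},\dots,X_j^{(m)})$. For $y\ge y_0$,

$$P\{X_j>y\}\le P\{X_j^*>y\}\le(1+m\theta)P\{X_j>y\}.$$

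Coupling by quantiles gives a copy $\tilde X$ of $X^*$ with $X\le\tilde X\le(1+m\theta)^{2/3}X$. By Lemma 2.2 (ii),

$$E\log\Psi(X^*)-E\log\Psi(X)\le m^2B^2\theta=1.\tag{2.7}$$

Now condition on $X$. Let $S$ be the first set, in some fixed order, that attains $\Psi(X)$, and put $M=M_S(X)$. Let $\nu$ be the number of $j\in S$ with $X_j^*>X_j$. Since $X_j\ge y_0$, we have $E(\nu\mid X)\log B\le m^2\theta\log B\le1$. Lemma 2.2 (iii) with $r=0$ therefore gives

$$E\{\log\Psi(X^*)\mid X\}\ge\log\Psi(X)-1.\tag{2.8}$$

*Step 3. Correct signs force a large increase.* Put $A_T(z)=E_UQ(z\mathbf 1+Y_T(X))$. Call $X$ *safe* if

$$A_S(1)-A_S(-1)\ge2M/3.$$

Suppose that $X$ is safe, and let

$$g(z)=\sum_{T\subset S}(-1)^{|S\setminus T|}A_T(z).$$

By the choice of $S$, we have $M_T(X)\le\rho^{|S\setminus T|}M$ for $T\subset S$. Moreover

$$\sum_{T\subset S}\rho^{|S\setminus T|}\le(1+\rho)^m<4/3.\tag{2.9}$$

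The proper subsets of $S$ thus contribute at most $M/3$ in absolute value to $g(1)-g(-1)$. Hence $g(1)-g(-1)\ge M/3$.

Expand $Q(z\mathbf 1+y)=\sum_\alpha c_\alpha(z)y^\alpha$, where $\deg c_\alpha\le2m-|\alpha|$. The alternating sum defining $g$ keeps only the monomials whose support is exactly $S$. The expectation removes those having an odd exponent. The remaining ones have $|\alpha|\ge2|S|$, and so

$$\deg g\le2(m-|S|).$$

By (2.4), there are $r$ with $1\le r\le m-|S|$ and $z\in\{-1,1\}$ such that $|g^{(r)}(z)|\ge M/11$. By (2.9), some $T\subset S$ then has $|A_T^{(r)}(z)|\ge\rho^{|S\setminus T|}M/15$. By the chain rule, the numbers

$$b_{j_1\cdots j_r}=E_U|\partial_{j_1}\cdots\partial_{j_r}Q(z\mathbf 1+Y_T(X))|$$

satisfy $\rho^{|T|}\sum b_{j_1\cdots j_r}\ge\Psi(X)/15$. All these choices depend on $X$ only.

Since $|T|+r\le m$, Lemma 2.2 (iii) gives

$$\Psi(X^*)\ge\rho^{|T|+r}B^{-2r-\nu}\max b_{j_1\cdots j_r}X^{(1)}_{j_1}\cdots X^{(r)}_{j_r}.$$

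We have $\rho B^{-2}tn^{-1/3}=e^8$. So Lemma 2.3 yields, for safe $X$,

$$E\{\log\Psi(X^*)\mid X\}\ge\log\Psi(X)-\log15+8r-1\ge\log\Psi(X)+4.\tag{2.10}$$

From (2.7), (2.8) and (2.10) we conclude that $P\{X\text{ is safe}\}\le2/5$.

*Step 4. The error probabilities.* With probability at least $1/4$, $X$ is not safe and $\max X_j\le L$. For such $X$, in terms of negative and positive parts,

$$2E_UQ(\mathbf 1+Y_S(X))^-+2E_UQ(-\mathbf 1+Y_S(X))^+=M-A_S(1)+A_S(-1)>M/3.$$

By Lemma 2.2 (i), the conditional probabilities of $Q(\mathbf 1+Y_S(X))<0$ and of $Q(-\mathbf 1+Y_S(X))>0$ then add up to at least $1/(6B^m)$.

Let $W_T$ be the vector with coordinates $W_j$ on $T$ and $0$ elsewhere. It follows that

$$\sum_{|T|\le m}\big[P\{Q(\mathbf 1+W_T)<0\}+P\{Q(-\mathbf 1+W_T)>0\}\big]\ge\frac1{24B^m}.$$

Under (2.6), each $T$ with $|T|\le m$ is the exact set of perturbed coordinates with probability at least $q^m/2$. So the two error probabilities add up to at least $(q/B)^m/48$. Lemma 2.1 with $\eta=1/(2n)$ costs at most a further factor of two. Since $q/B\ge\sigma^2/(9C_1m^{20}n)$, we obtain (2.5). q.e.d.

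Theorems 2.1 and 2.2 give (1.3), and hence the following.

COROLLARY 2.1. *For fixed $d\ge1$, $n^{\lceil d/2\rceil}R_d(n)$ stays between two positive constants. If $d=n^{o(1)}$, then $-\log R_d(n)\sim\lceil d/2\rceil\log n$.*

*Remark.* The pair in Theorem 2.2 does not depend on $\phi$. So (2.5) also holds when $Q$ is chosen at random, independently of the sample, or is chosen with knowledge of $F$. Corollary 2.1 holds as well for the expected error under any fixed positive apriori probabilities.

## 3. Miscellanea

We first find the constants for $d=1$ and $d=2$. The following lemma is a form of the familiar principle that a large deviation is caused by a single term (see Nagaev [8]).

LEMMA 3.1. *Let $\zeta_1,\dots,\zeta_n$ be independent with mean zero and $\sum E\zeta_j^2=v$, and let $0<\eta<1$. Outside an event of probability at most $C_\eta v^2$, there is an index $j$ such that $|\sum_{l\ne j}\zeta_l|\le\eta$ and $\sum_{l\ne j}\zeta_l^2\le\eta$.*

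PROOF. Put $b=\eta/4$. We may assume $v\le b^2$. The probability that two of the $|\zeta_l|$ exceed $b$ is at most $(v/b^2)^2$.

Let $\bar\zeta_l=\zeta_lI_{\{|\zeta_l|\le b\}}$. The means of $\sum\bar\zeta_l$ and $\sum\bar\zeta_l^2$ are at most $b$ in absolute value. By (2.1) with $y=2b$, both sums are at most $3b$ in absolute value, except with probability at most $3(ev/(2b^2))^2$. Take $j$ to maximize $|\zeta_j|$. q.e.d.

LEMMA 3.2. *Fix $v_1,v_2>0$. Let $\sum_{j\le n}\beta_j=1$, and let the Borel sets $K_1,K_2$ cover $\{z\in R^n\mid\sum\beta_jz_j>1\}$. Suppose that $P\{Z\in K_i\}\le\varepsilon_i$ whenever $Z$ has independent, identically distributed coordinates with mean zero and variance at most $v_i$. Then, uniformly in $\beta$, $K_1$ and $K_2$,*

$$\frac{\varepsilon_1}{v_1}+\frac{\varepsilon_2}{v_2}\ge\frac{1-o(1)}{4n}.$$

PROOF. Call the left side $\kappa$. We may assume $\kappa\le1/n$. Let $N(y)$ be the number of $j$ with $\beta_j>1/y$.

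First put $y_0=n^{1/3}$ and $v=\min(v_1,v_2)$. Let $Z_j$ equal each of $\pm y_0$ with probability $v/(2y_0^2)$, and $0$ otherwise. If $N(y_0)\ge1$, symmetry gives

$$\varepsilon_1+\varepsilon_2\ge P\Big\{\sum\beta_jZ_j>1\Big\}\ge\frac{v}{4y_0^2}.$$

This contradicts $\kappa\le1/n$ for large $n$. Hence $N(y_0)=0$.

Next fix $0<\eta<1$ and let $y\ge y_1=\sqrt{n\max(v_1,v_2)}/\eta$. Put $q_i=v_i/((1+\eta)y^2)$. Let $Z_j$ equal $y$ with probability $q_i$, $-\eta y$ with probability $q_i/\eta$, and $0$ otherwise. This law has mean zero and variance $v_i$, and $P\{Z_j\ne0\}\le\eta/n$.

Each vector with one coordinate $y$ and all others zero therefore has probability at least $(1-\eta)q_i$. At least $N(y)$ of these vectors lie in $K_1\cup K_2$. Thus $N(y)\le\kappa'y^2$, where $\kappa'=\kappa(1+\eta)/(1-\eta)$. It follows that

$$1\le\sum\beta_j^+=\int_0^\infty\frac{N(y)}{y^2}dy\le\frac{\kappa'y_1^2}{y_0}+\int_0^\infty\min\Big(\kappa',\frac n{y^2}\Big)dy=o(1)+2\sqrt{\kappa'n}.$$

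Since $\eta$ is arbitrary, the lemma follows. q.e.d.

Put $h_k=\sum_{j\le k}j^{-1/2}\sim2\sqrt k$. The weights $j^{-1/2}/h_k$ $(j\le k)$ have sum one and sum of squares $O(k^{-1}\log k)$. Their merit is that, for identically distributed $Z_j$ and $y>0$,

$$\sum_{j\le k}P\Big\{\frac{|Z_j|}{h_k\sqrt j}\ge y\Big\}=\sum_{j\le k}P\{Z_1^2\ge jy^2h_k^2\}\le\frac{EZ_1^2}{y^2h_k^2}.\tag{3.1}$$

THEOREM 3.1. *As $n\to\infty$, $R_1(n)\sim1/(n\Delta^2)$. With $u_j$, $\tau_1$, $\tau_2$ as defined before Theorem 2.1, this value is attained asymptotically by assigning the sample to $C_2$ when*

$$\frac1{h_n}\sum_{j=1}^n\frac{u_j}{\sqrt j}>\frac{\tau_1-\tau_2}{\tau_1+\tau_2}.\tag{3.2}$$

PROOF. The threshold in (3.2) is at distance $\Delta\tau_i/2$ from the mean of $u$ under $C_i$. Apply Lemma 3.1 to the centered terms, for which $v^2=o(1/n)$. By (3.1), for every small $\eta>0$ and uniformly in $F$,

$$e_i\le\frac{\tau_i^2}{(\Delta\tau_i/2-\eta)^2h_n^2}+o(1/n).$$

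This gives the upper bound.

Conversely, let the discriminant function $\sum a_j'x_j-a_0$ have both error probabilities at most $\varepsilon<1$ for all $F$. Put $\theta_1=a_0-\sum a_j'\mu_1$ and $\theta_2=\sum a_j'\mu_2-a_0$. Lemma 2.1 applied to point masses shows that $\theta_1\ge0$ and $\theta_2>0$.

The sum of the two ellipsoids $\{y\mid y'\Sigma_i^{-1}y\le\Delta^2/4\}$ has support function

$$(\Delta/2)(\sqrt{a'\Sigma_1a}+\sqrt{a'\Sigma_2a})\ge a'\delta.$$

Hence $\delta=\delta_1+\delta_2$ with $\delta_i'\Sigma_i^{-1}\delta_i\le\Delta^2/4$. The numbers $b_i=\sum_ja_j'\delta_i$ add up to $\theta_1+\theta_2$. So either $b_1>\theta_1$ or $b_2\ge\theta_2$. Let $i$ be the corresponding index, for which $b_i>0$, and put $\beta_j=a_j'\delta_i/b_i$.

Let the $Z_j$ be independent and identically distributed with mean zero and variance at most $4/\Delta^2$. The observations $x_j=\mu_i-(-1)^iZ_j\delta_i$ are admissible by Lemma 2.1. They are misclassified when $\sum\beta_jZ_j>1$. Lemma 3.2, with one of the two sets empty, gives $\varepsilon\Delta^2/4\ge(1-o(1))/(4n)$. q.e.d.

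*Remark.* For $\Sigma_1=\Sigma_2$, the worst-case expected error of (3.2) under equal apriori probabilities is at most $1/4+o(1)$ times (1.2). For the sample-mean procedure, (1.2) is asymptotically exact, as the second law in the proof of Lemma 3.2 shows with $y$ just above $n$. The gain comes from (3.1): a single distribution cannot adapt the size of its outliers to every weight at once.

THEOREM 3.2. *As $n\to\infty$, $R_2(n)\sim1/\{n(D_1^2+D_2^2)\}$.*

PROOF. On the line, let a quadratic $Q$ have worst-case errors $\varepsilon_1,\varepsilon_2<1$. Then $\Lambda=Q(\mathbf 1)-Q(-\mathbf 1)>0$. The odd part of $Q$ is linear, so $Q(u)-Q(-u)=\Lambda\sum\beta_ju_j$ with $\sum\beta_j=1$. Therefore

$$Q(-\mathbf 1+z)-Q(\mathbf 1-z)=\Lambda\Big(\sum\beta_jz_j-1\Big).$$

Lemma 3.2 thus applies to $K_1=\{z\mid Q(-\mathbf 1+z)>0\}$ and $K_2=\{z\mid Q(\mathbf 1-z)\le0\}$, with $v_i=4/D_i^2$. It gives

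$$\varepsilon_1D_1^2+\varepsilon_2D_2^2\ge(1-o(1))/n,$$

which is the lower bound.

For the upper bound put $\gamma_i=D_i^2/(D_1^2+D_2^2)$ and

$$\ell_1(x)=\delta'\Sigma_1^{-1}(x-\mu_1)/D_1^2,\qquad\ell_2(x)=\delta'\Sigma_2^{-1}(\mu_2-x)/D_2^2.$$

Under $C_i$, $\ell_i$ has mean $0$ and variance $D_i^{-2}$. Under the other category it has mean $1$ and a fixed finite variance.

Split the sample into two groups of sizes $n_i\sim\gamma_in$. To the $j$th observation $x$ of group $i$ attach the term $\gamma_i\ell_i(x)/(h_{n_i}\sqrt j)$. Let $S_i$ be the sum of the terms of group $i$, and $V_i$ the sum of their squares. For $0<\eta<1$ take

$$Q=Q_1-Q_2,\qquad Q_i=\frac{S_i^2}{\gamma_i}+\Big(2+\eta-\frac1{\gamma_i}\Big)V_i-\frac{\gamma_i}2.$$

Under $C_1$ we have $ES_1=0$ and $ES_2=\gamma_2$, and the squared means of all the terms add up to $o(1)$. Apply Lemma 3.1 to the centered terms, with a parameter $\eta'$. Outside an event of probability $o(1/n)$ there is one exceptional centered term $\zeta$, and

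$$Q=O\big((\eta'+o(1))(1+\zeta^2)\big)+\begin{cases}-\frac12+(2+\eta)\zeta^2&\text{if }\zeta\text{ is in group 1},\\[1mm] -\frac12-2\zeta-(2+\eta)\zeta^2&\text{if }\zeta\text{ is in group 2}.\end{cases}$$

The second quadratic has negative discriminant, so it is at most $-c_\eta(1+\zeta^2)$ with $c_\eta>0$. For small $\eta'$ and large $n$, an error therefore requires a term of group 1 with $\zeta^2>1/(4+3\eta)$. By (3.1), uniformly in $F$,

$$e_1\le\frac{(4+3\eta)\gamma_1^2}{D_1^2h_{n_1}^2}+o(1/n)=\frac{1+3\eta/4+o(1)}{n(D_1^2+D_2^2)}.$$

The same argument applies to $e_2$, and $\eta$ is arbitrary. q.e.d.

*Remark.* Since $a'\delta\le D_i\sqrt{a'\Sigma_ia}$, the distance $\Delta$ is at most the harmonic mean of $D_1$ and $D_2$. Thus $\lim R_1(n)/R_2(n)\ge2$, with equality when $\Sigma_1=\Sigma_2$. In that case a quadratic term gains the same factor of two that randomization gains for one observation in (3.13) of [9]. For unequal covariance matrices the limit can be arbitrarily large.

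We turn to large degrees. The proof combines two distributions with the same moments, in the manner of Stieltjes, with the standard fourth-moment method (see O'Donnell [11], Chaps. 9–11). We use the Gaussian hypercontractive inequality: a polynomial $f$ of degree $l$ in a standard normal variable satisfies $\|f\|_4\le3^{l/2}\|f\|_2$.

THEOREM 3.3. *There is $c_0>0$, depending only on the $\mu_i$ and $\Sigma_i$, such that*

$$(d/n)^{45d}\le R_d(n)\le(d/n)^{d/3},\qquad1\le d\le c_0n.\tag{3.3}$$

*Hence, for degrees $d=d(n)$, we have $\limsup n^{-1}\log R_d(n)<0$ if and only if $\liminf d/n>0$.*

PROOF. The upper bound follows from Theorem 2.1. The last assertion follows from (3.3), since $R_d(n)$ is nonincreasing in $d$. For the lower bound we work on the line and put $\varepsilon=(d/n)^2$.

*Step 1. Two laws with equal moments.* The function $\omega(y)=\exp\{1-(1-iy)^{1/2}\}$ is analytic for $\operatorname{Im}y>-1$. It is bounded there by $\exp\{1-(|1-iy|/2)^{1/2}\}$. By Cauchy's theorem, the principal value of $\int f(y)\omega(y)y^{-1}dy$ over the real line is $\pi if(0)$ for every polynomial $f$. So the real function

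$$k(y)=\frac{\omega(y)-\omega(-y)}{2\pi iy}$$

satisfies $\int fk=f(0)$ for every polynomial $f$.

Let $h$ be the density of the fifth power of a standard normal variable. It is proportional to $|y|^{-4/5}\exp(-|y|^{2/5}/2)$. By Cauchy's estimate there is $C_0\ge1$ with $|k'(y+s)|\le C_0h(y)$ for $|s|\le1$. Put $L=2C_0/\varepsilon$ and

$$h_\pm(y)=h(y)+\frac{1-\varepsilon}{\varepsilon}\{k(y)-k(y\mp1/L)\}.$$

These are probability densities lying between $h/2$ and $3h/2$. Let $G_\pm$ have an atom of mass $1-\varepsilon$ at $\pm1/L$ and a continuous part $\varepsilon h_\pm$. For both signs,

$$\int f\,dG_\pm=(1-\varepsilon)f(0)+\varepsilon\int fh.$$

So for any $Q$ of degree at most $d$, the variable $Q(Ly_1,\dots,Ly_n)$ has the same mean under $G_+^n$ and $G_-^n$.

*Step 2. A fourth-moment bound.* Let $G$ be either law, and let $f$ have degree $l\ge1$. The Gaussian inequality bounds $\|f\|_{L^4(h)}$, and the Legendre bound in the proof of Lemma 2.2 bounds $|f(\pm1/L)|$. Together they give

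$$\|f\|_{L^4(G)}\le C_2^l\|f\|_{L^2(h)}\le b^l\|f\|_{L^2(G)},\qquad b=C_3/\varepsilon,$$

with absolute constants $C_2,C_3$.

Let $f_0=1,f_1,\dots$ be the orthonormal polynomials of $G$, and define a linear operator by $\mathcal Tf_l=(4b)^{-l}f_l$. If $f=\sum a_lf_l$, then $\mathcal Tf=a_0+Z$, where $EZ=0$ and $\|Z\|_4\le\frac13(\sum_{l\ge1}a_l^2)^{1/2}$. Hence

$$E(a_0+Z)^4\le a_0^4+8a_0^2\|Z\|_4^2+3\|Z\|_4^4\le\|f\|_2^4.$$

By Minkowski's integral inequality, applied one coordinate at a time, the $n$-fold tensor power of $\mathcal T$ is also a contraction from $L^2$ to $L^4$. So every polynomial $Z$ of total degree at most $d$ satisfies $\|Z\|_4\le(4b)^d\|Z\|_2$ under $G^n$.

If $EZ=0$ and $Z\not\equiv0$, the Cauchy–Schwarz and Hölder inequalities now give

$$P\{Z>0\}\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac14(4b)^{-4d}\ge2(d/n)^{9d},$$

provided $c_0$ is small. Thus $Q$ lies on either side of its mean, equality included, with at least this probability.

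*Step 3. Return to the moment classes.* If the common mean of $Q$ is nonpositive, consider the event $Q\le0$ under $G_+^n$. Otherwise consider $Q>0$ under $G_-^n$.

The probability that at least $9d$ coordinates avoid the atom is at most $(en\varepsilon/(9d))^{9d}\le(d/n)^{9d}$. So, with probability at least $(d/n)^{9d}$, the chosen event occurs with fewer than $9d$ such coordinates.

With the chosen sign, let $y$ have density $h_\pm$. Let $u$ equal $\pm1$, $Ly$ or $\pm2-Ly$ with probabilities $1-2\varepsilon^3$, $\varepsilon^3$ and $\varepsilon^3$. Then $u$ has mean $\pm1$ and variance $O(\varepsilon^3L^2)=O(\varepsilon)$, which is at most $\sigma^2$ for small $c_0$.

The law of $u/L$ dominates the atom of $G_\pm$ plus $\varepsilon^2$ times its continuous part. The error probability is therefore at least $\varepsilon^{18d}(d/n)^{9d}=(d/n)^{45d}$. Lemma 2.1 completes the proof. q.e.d.

*Remark.* We have not tried to optimize the exponents $20$ in (2.5) and $45$ in (3.3). For $d\ge3$ we have found the order of $R_d(n)$ only. Whether $n^{\lceil d/2\rceil}R_d(n)$ converges, and to what limit, is left open.
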